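# On the exact range of the classical least squares asymptotics for stable autoregressions of growing order

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider stationary autoregressions whose order $d_n$ and stable parameter depend on the sample size $n$. The innovations are i.i.d. with a finite fourth moment, and $d_n=O(n/\log^{60}n)$. We prove that consistency of the sample covariance matrix in relative operator norm and asymptotic standard normality of all standardized least squares contrasts hold together if and only if the companion matrices $B_n$ satisfy
$$\sum_{k\ge1}(\operatorname{tr}B_n^k)^2=o(n).$$
The convergence is then mixing and also holds under random norming. Apart from stability, nothing is assumed about the location or multiplicity of the roots.

## 1 Introduction

The least squares estimator in a stable autoregression of fixed order has been known to be asymptotically normal since Mann and Wald [13]. Häusler and Luschgy [10, Theorem 6.1] combined consistency of the sample covariance matrix with their multivariate stable martingale limit theorem. They showed that the convergence is mixing, under both deterministic and random norming.

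In practice the order grows with the sample size, and the roots may be close to the unit circle. This paper determines the sequences of stable models for which covariance consistency and asymptotic normality survive together. We assume stationarity, i.i.d. innovations with four moments, and an order $O(n/\log^{60}n)$.

The closest earlier results treat growing order and nearly unstable roots separately. Berk [2] and Lewis and Reinsel [12] fit $d$ lags to a fixed autoregression of infinite order and require $d^3/n\to0$, as do Gupta and Seo [7]. Jirak [11] obtains simultaneous limits for Yule–Walker estimators with $d=O(n^\delta)$, $\delta<1/2$, under uniform summability conditions. For order one, Giraitis and Phillips [6] and Phillips and Magdalinos [16] allow a root with $n(1-\theta_n)\to\infty$. Badreau and Proïa [1] treat a class of nearly unstable models of fixed order.

Here the model is correctly specified, and the order and all roots vary at once. When the covariance matrix is consistent, the only obstruction to normality turns out to be a bias. For fixed order this bias is part of the formula of Shaman and Stine [17]. For the role of bias beyond dimension $\sqrt n$ with independent observations, see [4].

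The proof divides the roots into two classes, in the manner of a Calderón–Zygmund decomposition. One class can be handled by second moments. The other has memory of order $d$, and for it we control a Neumann series up to order $\log n$. The use of reproducing kernels of rational function spaces is familiar from system identification [14]. The counting of index patterns follows the moment method for random Toeplitz matrices [3, 8].

We now fix the notation. Let $(Z_k)_{k\in\mathbb Z}$ be i.i.d. with $\mathbb EZ_0=0$, $\mathbb EZ_0^2=\sigma^2>0$ and $\mathbb EZ_0^4<\infty$, and let $\mathcal F_\infty=\sigma(Z_k:k\in\mathbb Z)$. For every $n$ let $d=d_n\ge1$ and $\theta\in\mathbb R^d$ be given. Dependence on $n$ is usually suppressed. The eigenvalues $\lambda_1,\dots,\lambda_d$ of the companion matrix $B$ of $\theta$ are assumed to lie in the open unit disc. Thus
$$\varphi(z)=1-\sum_{j=1}^d\theta_jz^j=\prod_{j=1}^d(1-\lambda_jz)$$
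has no zeros in the closed unit disc. Let $(Y_k)$ be the stationary solution of
$$Y_k=\theta_1Y_{k-1}+\dots+\theta_dY_{k-d}+Z_k .$$
Put $U_k=(Y_k,\dots,Y_{k-d+1})^T$ and
$$\Sigma=\sigma^{-2}\,\mathbb E\,U_0U_0^T,\qquad S_n=\sum_{k=1}^nU_{k-1}U_{k-1}^T,\qquad \widehat\theta_n=S_n^{-1}\sum_{k=1}^nU_{k-1}Y_k .$$
The normalized statistics below are defined as $0$ when $S_n$ is singular.

Integrals are taken over the unit circle with normalized arc length, and $\langle\cdot,\cdot\rangle$ is the associated scalar product. Define
$$b(z)=-\frac{z\varphi'(z)}{\varphi(z)}=\sum_{k\ge1}(\operatorname{tr}B^k)z^k,\qquad \tau=\tau_n=\|b\|^2=\sum_{k\ge1}(\operatorname{tr}B^k)^2 .$$
Since $x^T\Sigma x=\int|\sum_jx_jz^j|^2/|\varphi|^2$, we have
$$\tau=\theta^{\sharp T}\Sigma\,\theta^\sharp,\qquad\text{where }\theta^\sharp=(j\theta_j)_{1\le j\le d}. \tag{1.1}$$
On the circle let
$$\pi_\lambda(z)=\frac{1-|\lambda|^2}{|1-\lambda z|^2},\qquad g=\sum_{j=1}^d\pi_{\lambda_j}=d+2\operatorname{Re}b,\qquad D=D_n=\max g .$$
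The number $D$ measures the memory of the model. Note that
$$\int(g-d)^2=2\tau,\qquad D\ge d,\qquad D\ge\max_j(1-|\lambda_j|)^{-1}. \tag{1.2}$$

Section 2 contains the main results, and Section 3 applies them to special models. In Section 4 we state the required estimates and deduce the expansion of the estimator from them. The estimates are proved in Section 5. An appendix collects facts about spaces of rational functions.

## 2 Main results

We use the order condition
$$d_n\log^{60}n=O(n) \tag{O}$$
and the norming condition
$$\big\|(n\sigma^2)^{-1}\Sigma^{-1/2}S_n\Sigma^{-1/2}-I_d\big\|\to0\quad\text{in probability as }n\to\infty . \tag{N}$$
The norm in (N) is the operator norm. The exponent in (O) has not been optimized. By $N_q$ we denote a standard normal vector in $\mathbb R^q$ which is independent of $\mathcal F_\infty$.

**Theorem 2.1.** *Assume* (O). *The following statements are equivalent.*

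(i) $\tau_n=o(n)$.

(ii) *Condition* (N) *holds, and $\sqrt n\,x_n^T(\widehat\theta_n-\theta)\to N(0,1)$ in distribution for all deterministic $x_n\in\mathbb R^{d_n}$ with $x_n^T\Sigma^{-1}x_n=1$.*

(iii) *Condition* (N) *holds, and for every fixed $q$ and all deterministic $q\times d_n$-matrices $L_n$ of rank $q$,*
$$\sqrt n\,(L_n\Sigma^{-1}L_n^T)^{-1/2}L_n(\widehat\theta_n-\theta)\to N_q\quad\mathcal F_\infty\text{-mixing}, \tag{2.1}$$
$$(L_nS_n^{-1}L_n^T)^{-1/2}L_n(\widehat\theta_n-\theta)\to\sigma N_q\quad\mathcal F_\infty\text{-mixing}. \tag{2.2}$$

For a fixed model and $L_n=I_d$, relations (2.1) and (2.2) are the two conclusions of [10, Theorem 6.1]. That theorem needs only second moments and allows other initial values.

Our second result shows how normality fails when (N) holds and (i) does not.

**Theorem 2.2.** *Assume* (O) *and* (N). *For all deterministic $x_n$ with $x_n^T\Sigma^{-1}x_n=1$,*
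$$\sqrt n\,x_n^T(\widehat\theta_n-\theta)=\frac1{\sigma^2\sqrt n}\sum_{k=1}^nx_n^T\Sigma^{-1}U_{k-1}Z_k-\frac{x_n^T\theta^\sharp}{\sqrt n}+o_P\Big(1+\sqrt{\tau_n/n}\Big).$$

The next proposition clarifies the roles of (O) and (N).

**Proposition 2.3.** (a) *If $D_n\log^{60}n=O(n)$, then* (N) *holds.*

(b) *Let $d_n$ be arbitrary. Suppose that* (N) *holds, or that both* (2.1) *and* (2.2) *hold in distribution for $q=1$ and all $L_n$. Then $D_n=o(n)$, and in particular $d_n=o(n)$.*

*Remark 2.4.* By part (b), condition (O) is necessary up to its logarithmic factor. For Gaussian white noise and $d_n/n\to c\in(0,1]$, the smallest eigenvalue of $S_n/n$ even tends to zero [15].

By part (a), condition (N) can be omitted from (ii) and (iii) when $D_n\log^{60}n=O(n)$. If $D_n$ is not $o(n)$, the two limit relations cannot both hold for all contrasts. We do not decide whether (N) can be omitted in the logarithmic range between these cases. Theorem 2.1 as stated covers that range too.

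Theorem 2.2 and Proposition 2.3 are proved in Section 4.

*Proof of Theorem 2.1.* Assume (N) for the moment. Put $A_n=L_n\Sigma^{-1}L_n^T$ and
$$X_{nk}=\sigma^{-2}n^{-1/2}A_n^{-1/2}L_n\Sigma^{-1}U_{k-1}Z_k .$$
This is a martingale difference array for the filtration $\sigma(Z_t:t\le k)$, which does not depend on $n$. By (N), the sum of its conditional covariance matrices tends to $I_q$ in probability.

Each component of $A_n^{-1/2}L_n\Sigma^{-1}U_{k-1}$ is a linear form in the innovations with variance $\sigma^2$, so its fourth moment is bounded. Hence $\sum_k\mathbb E\|X_{nk}\|^4=O(1/n)$, which gives the conditional Lindeberg condition. For nested filtrations these two conditions imply, by [10, Theorem 2.3 and Remark 2.2],
$$\sum_{k=1}^nX_{nk}\to N_q\quad\mathcal F_\infty\text{-mixing}. \tag{2.3}$$

(i) ⇒ (iii). Condition (N) holds by Corollary 4.6 below. By (1.1), $|x^T\theta^\sharp|\le\sqrt\tau$ whenever $x^T\Sigma^{-1}x=1$. Theorem 2.2, applied to the rows of $A_n^{-1/2}L_n$, shows that the left side of (2.1) is $\sum_kX_{nk}+o_P(1)$. So (2.1) follows from (2.3) and Slutsky's theorem for stable convergence [9, Theorem 3.18].

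For (2.2) put $\widehat A_n=n\sigma^2L_nS_n^{-1}L_n^T$ and $Q_n=A_n^{-1/2}\widehat A_n^{1/2}$. Let $0<\varepsilon<1$. By (N), with probability tending to one,
$$(1-\varepsilon)A_n\le\widehat A_n\le(1+\varepsilon)A_n .$$
On this event the Frobenius norm satisfies $\|Q_n\|_F^2=\operatorname{tr}(A_n^{-1}\widehat A_n)\le q(1+\varepsilon)$. Operator monotonicity of the square root gives $\operatorname{tr}Q_n\ge q\sqrt{1-\varepsilon}$. Therefore $\|Q_n-I_q\|_F^2\le3q\varepsilon$, and $Q_n\to I_q$ in probability. The left side of (2.2) is $\sigma Q_n^{-1}$ times that of (2.1), so (2.2) follows.

(iii) ⇒ (ii) is clear.

(ii) ⇒ (i). Suppose that $\tau_n/n\to c\in(0,\infty]$ along a subsequence. Take $x_n=\Sigma\theta^\sharp/\sqrt\tau$. By (1.1), $x_n^T\Sigma^{-1}x_n=1$ and $x_n^T\theta^\sharp=\sqrt\tau$. By Theorem 2.2 and (2.3), the statistic in (ii) tends to $N(-\sqrt c,1)$ if $c<\infty$, and to $-\infty$ in probability if $c=\infty$. Both cases contradict (ii). □

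## 3 Special models

**Corollary 3.1.** (Bounded spectral densities) *Assume* (O), *and let $0<c_1\le|\varphi|\le c_2$ on the unit circle, with constants independent of $n$. Then* (N) *holds. Moreover,* (2.1) *holds for all $q$ and $L_n$ if and only if*
$$\sum_{j=1}^{d_n}j^2\theta_j^2=o(n).$$

*Proof.* By (A.1), $g(z)$ is the supremum of $|p(z)/\varphi(z)|^2/\|p/\varphi\|^2$ over complex polynomials $p\ne0$ of degree at most $d$ with $p(0)=0$. Hence $D\le(c_2/c_1)^2d$, and Proposition 2.3 (a) applies. Also $\tau=\int|\varphi'|^2/|\varphi|^2$ is comparable to $\sum j^2\theta_j^2$. Now use Theorem 2.1. □

**Corollary 3.2.** (Bounded order) *Let $\sup d_n<\infty$, and let $\varrho_n$ be the spectral radius of $B$. Then* (2.1) *and* (2.2) *both hold for all $q$ and $L_n$ if and only if $n(1-\varrho_n)\to\infty$.*

*Proof.* Sufficiency follows from $\tau\le d^2/(1-\varrho_n^2)$. Necessity follows from Proposition 2.3 (b) and (1.2). □

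*Examples 3.3.* Assume (O).

1. Appending zeros to $\theta$ does not change $\tau$. Thus overfitting has no effect on the validity of (iii). For instance, a first order process with $n(1-|\theta_1|)\to\infty$ arbitrarily slowly may be fitted with $n/\log^{60}n$ lags.

2. For the seasonal model $Y_k=\alpha Y_{k-d}+Z_k$ we have $\tau=d^2\alpha^2/(1-\alpha^2)$. If $\alpha\ne0$ is fixed, (iii) holds exactly when $d=o(\sqrt n)$. If $\alpha=1/d$ and $d\to\infty$, it holds for all orders allowed by (O), although the spectral radius tends to one.

3. For $\varphi(z)=(1-z/2)^d$ the spectral radius is $1/2$, while $D=3d$ and $\tau=d^2/3$. Here (N) always holds, but some contrast violates (2.1) unless $d=o(\sqrt n)$.

## 4 Decomposition of the estimator

From now on $\sigma=1$, which is no loss of generality. We write
$$\ell=\log n,\qquad\eta=1+\sqrt{\tau/n},$$
and take $n$ large. The letters $C,c$ denote positive constants independent of $n$. A statement about unit vectors $u$ refers to an arbitrary deterministic sequence of them.

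We identify $f=\sum f_jz^j\in L^2$ with its coefficient sequence, which is real unless stated otherwise. Put $e_j=z^j$ and $(fZ)_k=\sum_jf_jZ_{k-j}$. Let
$$Jx=\varphi^{-1}\sum_{j=1}^dx_jz^j,\qquad K=J(\mathbb R^d),$$
and let $P$ be the orthogonal projection onto $K$. Note that $Pe_0=0$ and $b=J\theta^\sharp$. Define a random operator $G$ on $K$ and a random vector $s\in K$ by
$$\langle f,Gf'\rangle=\frac1n\sum_{k=1}^n(fZ)_k(f'Z)_k,\qquad\langle f,s\rangle=\frac1{\sqrt n}\sum_{k=1}^n(fZ)_kZ_k .$$
Then $\mathbb E\|s\|^2=d$.

We have $x^TU_{k-1}=((Jx)Z)_k$, and $J\Sigma^{-1/2}$ is an isometry. Hence (N) says that $\|G-I\|\to0$ in probability. For $u=J\Sigma^{-1}x$,
$$\begin{aligned}\|u\|^2&=x^T\Sigma^{-1}x,&\langle u,G^{-1}s\rangle&=\sqrt n\,x^T(\widehat\theta_n-\theta),\\ \langle u,b\rangle&=x^T\theta^\sharp,&\langle u,G^{-1}u\rangle&=n\,x^TS_n^{-1}x .\end{aligned} \tag{4.1}$$

Let $\chi$ be the projection onto the span of $e_1,\dots,e_n$, and put $A_{aa'}=z^{-a}\chi z^{a'}$. Thus
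$$A_{aa'}e_j=1_{\{1\le j+a'\le n\}}\,e_{j+a'-a}. \tag{4.2}$$
Separating squares of innovations from mixed products gives $G=I+H+\Lambda$, where
$$\langle f,Hf'\rangle=\mathcal E(f,f'):=\frac1n\sum_{a\ne a'}Z_aZ_{a'}\langle f,A_{aa'}f'\rangle,$$
$$\langle f,\Lambda f'\rangle=\sum_if_if_i'\Lambda_i,\qquad\Lambda_i=\frac1n\sum_{k=1}^n(Z_{k-i}^2-1).$$

Next we divide the eigenvalues. Put $h_j=\int g\,\pi_{\lambda_j}$. Class $0$ consists of the $\lambda_j$ with $h_j\le2d$, and class $1$ of the others. Both classes are invariant under conjugation. For $i=0,1$ let $d_i$ be the size of class $i$. Let $g_i$ and $b_i$ be the sums of $\pi_\lambda$ and of $\lambda z/(1-\lambda z)$ over this class.

Let $K_0\subset K$ be the space constructed like $K$ from class $0$ alone, and let $K_1=K\ominus K_0$. Write $P_0,P_1$ for the projections and $s_i=P_is$. By (A.1), the sum of $|f|^2$ over an orthonormal basis of $K_i$ equals $g_i$.

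**Proposition 4.1.** *We have*
$$g_0\le8d,\quad dd_1\le4\tau,\quad\int g_1^2\le8\tau,\quad\|b_i\|\le3\sqrt\tau,\quad D\le8d+32\tau .$$

So class $0$ has short memory, and class $1$ is controlled by $\tau$. The next two results use moments of low order only.

**Proposition 4.2.** *If $D\le n$, then $\|\Lambda\|=O_P(n^{-1/2})$ and $\mathbb E\|HP_1\|_F^2\le80\tau/n$.*

**Proposition 4.3.** *If $D=o(n)$, then for unit vectors $u\in K$,*
$$\langle u,Hs\rangle=n^{-1/2}\langle u,b\rangle+o_P(\eta),\qquad\|Hs_1\|+\|P_1Hs_0\|=O_P(\eta).$$

The main estimate concerns the terms of higher order.

**Proposition 4.4.** *Assume* (O).

(a) *$\|P_0HP_0\|\to0$ in probability. If $D\ell^{60}=O(n)$, then $\|H\|\to0$ in probability.*

(b) *Let $\widehat f_0=(I+P_0HP_0)^{-1}s_0$ and $W=H(\widehat f_0-s_0)$. Then for unit vectors $u\in K$,*
$$\langle u,W\rangle=o_P(\eta),\qquad\|P_1W\|=o_P(\eta).$$

Finally, we need a converse statement.

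**Proposition 4.5.** *If $\langle u,Gu\rangle\to1$ in probability for all sequences of unit vectors $u\in K$, then $D=o(n)$.*

**Corollary 4.6.** *Condition* (O) *and $\tau=o(n)$ imply* (N).

*Proof.* Proposition 4.1 gives $D=o(n)$. Apply Propositions 4.2 and 4.4 (a) to the bound
$$\|G-I\|\le\|\Lambda\|+\|P_0HP_0\|+2\|HP_1\|_F .\qquad\square$$

*Proof of Theorem 2.2.* By (N) and Proposition 4.5, $D=o(n)$. Proposition 4.2 then shows that $\|H\|\to0$ in probability and
$$\|G^{-1}s-(I+H)^{-1}s\|=O_P(\sqrt{d/n})=o_P(1).$$
Put
$$\widetilde f=\widehat f_0+s_1,\qquad\zeta=Hs_1+P_1Hs_0+P_1W .$$
From $\widehat f_0+P_0H\widehat f_0=s_0$ and $H\widehat f_0=Hs_0+W$ we obtain
$$(I+H)\widetilde f=s+\zeta,\qquad H\widetilde f=Hs+W .$$
Consequently
$$(I+H)^{-1}s=\widetilde f-(I+H)^{-1}\zeta=s-Hs-W+H(I+H)^{-1}\zeta .$$
By Propositions 4.3 and 4.4, $\|\zeta\|=O_P(\eta)$, so the last term has norm $o_P(\eta)$. The same propositions now yield
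$$\langle u,G^{-1}s\rangle=\langle u,s\rangle-n^{-1/2}\langle u,b\rangle+o_P(\eta).$$
By (4.1), this is the assertion. □

*Proof of Proposition 2.3.* Since $d\le D$, part (a) follows from Propositions 4.2 and 4.4 (a). Under (N), part (b) follows from Proposition 4.5.

Suppose instead that both limit relations hold. For unit $u\in K$, let $\xi_n$ and $\xi_n'$ be the corresponding statistics in (2.1) and (2.2), and put $\gamma_n=\langle u,Gu\rangle$. Then $\mathbb E\gamma_n=1$. Since $\langle u,G^{-1}u\rangle\ge1/\gamma_n$, (4.1) gives $\xi_n'^2\le\gamma_n\xi_n^2$.

Let $(\xi,\xi',\gamma)$ be any subsequential limit in distribution. Then $\xi$ and $\xi'$ are standard normal, $\mathbb E\gamma\le1$, and $\log\gamma\ge\log\xi'^2-\log\xi^2$. Therefore
$$0\le\mathbb E\log\gamma\le\mathbb E\gamma-1\le0 .$$
This forces $\gamma=1$ almost surely. So $\gamma_n\to1$ in probability, and Proposition 4.5 applies. □

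## 5 Proofs of the results of Section 4

*Proof of Proposition 4.1.* Put $Q=\int g_1g$. This is the sum of the $h_j$ over class $1$, so $Q\ge2dd_1$. By (1.2),
$$Q/2\le Q-dd_1=\int g_1(g-d)\le\|g_1\|\sqrt{2\tau}\le\sqrt{2\tau Q}.$$
Hence $Q\le8\tau$. This gives $dd_1\le4\tau$ and $\int g_1^2\le8\tau$. Also $\|b_1\|^2=\frac12\int(g_1-d_1)^2\le4\tau$, and thus $\|b_0\|\le3\sqrt\tau$.

The pointwise bounds follow from the nearest point argument of potential theory. Fix $|z|=1$ and a nonempty class $i$. Choose $\mu$ in this class to minimize $|1-\mu z|=|z-\bar\mu|$. For $\lambda$ in the same class,
$$|1-\lambda\bar\mu|\le|1-\lambda z|+|z-\bar\mu|\le2|1-\lambda z| .$$
It follows that
$$\pi_\lambda(z)\le4\,\frac{1-|\lambda\mu|^2}{|1-\lambda\bar\mu|^2}=4\int\pi_\lambda\pi_\mu .$$
Summing over the class gives $g_i(z)\le4\int g\,\pi_\mu$. Therefore $g_0\le8d$ and $g_1\le4Q\le32\tau$. □

Let $\Phi=\sum_j(1-|j|/n)_+z^j$ be the Fejér kernel, and write $[p,p']=\int p\,(\Phi*p')$. This form is symmetric and positive semidefinite, and its kernel is nonnegative. Since $\langle f,A_{aa'}f'\rangle=\sum_{k=1}^nf_{k-a}f'_{k-a'}$, expanding the square gives
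$$\sum_{a,a'}\langle f,A_{aa'}f'\rangle^2=n\,[|f|^2,|f'|^2],\qquad\mathbb E\,\mathcal E(f,f')^2\le\frac2n\,[|f|^2,|f'|^2]. \tag{5.1}$$
By Proposition 4.1,
$$[g,g_1]\le8dd_1+\int g_1^2\le40\tau . \tag{5.2}$$

*Proof of Proposition 4.2.* For the second assertion, sum (5.1) over orthonormal bases of $K$ and $K_1$ and use (5.2).

By Lemma A.1 (a), $\|\Lambda\|\le e^5\sup_{i\ge1}2^{-i/n}|\Lambda_i|$. On any block of $n$ consecutive indices $i$, Doob's inequality gives $\mathbb E\max|\Lambda_i|\le Cn^{-1/2}$. Summing over the blocks with their geometric weights proves the first assertion. □

*Proof of Proposition 4.3.* Fix $i\in\{0,1\}$ and a unit vector $u\in K$. Put $p_m=P_ie_m$ and $c(a,a',m)=\langle u,A_{aa'}p_m\rangle$. Then
$$\langle u,Hs_i\rangle=n^{-3/2}\sum_{a\ne a'}\sum_{k=1}^n\sum_{m\ge1}c(a,a',m)Z_aZ_{a'}Z_kZ_{k-m}. \tag{5.3}$$
Below, $f$ runs through an orthonormal basis of $K_i$. For $|z|=1$, the number $p_m(z)$ is the $m$-th coefficient of $\sum_ff(z)f$, whose squared norm is $g_i(z)$. Hence Lemma A.1 (a) and (5.1) give
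$$\sum_{a,a',m}2^{m/D}c(a,a',m)^2\le e^5n\,[|u|^2,g_i]. \tag{5.4}$$

*Step 1: the variance.* No innovation occurs more than twice in a term of (5.3). Write each square as $1+(Z_t^2-1)$ and expand. Group the terms according to which indices coincide and which summands were chosen. There are boundedly many groups. In each nonconstant group the random factors are products of independent centered variables with bounded variances. Two such products are orthogonal unless they have the same index set.

If no summand $1$ was chosen, each index set arises from boundedly many terms. There are at most $n$ values of $k$, so the group has variance at most $Cn^{-2}\sum c(a,a',m)^2$.

If exactly one summand $1$ was chosen, its index $t$ is summed out. Either $t=k$, which has at most $n$ values, or $t=k-m$ with $k$ fixed. In both cases $\sum_t2^{-m/D}\le2n$. Moreover, the coincidence determines $k$ from $(a,a',m)$. By the Cauchy–Schwarz inequality, the group has variance at most $Cn^{-2}\sum2^{m/D}c(a,a',m)^2$.

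Thus (5.4) yields
$$\operatorname{Var}\langle u,Hs_i\rangle\le\frac Cn\,[|u|^2,g_i]. \tag{5.5}$$

*Step 2: the mean.* Only the terms with $\{a,a'\}=\{k,k-m\}$ contribute. For $j\ge1$, the sum $\sum_m(p_m)_{j+m}$ is the $j$-th Fourier coefficient of $g_i$, which is $(b_i)_j$. Therefore
$$\sum_{k,m}c(k,k-m,m)=\sum_{j\ge1}(n-j)_+u_j(b_i)_j=n\langle\Phi*u,b_i\rangle .$$
By Lemma A.1 (a), $\|u-\Phi*u\|\le n^{-1}(\sum j^2u_j^2)^{1/2}\le CD/n$.

The other pairing gives
$$\sum_{k,m}c(k-m,k,m)=\sum_{j,m\ge1}(n-j)_+u_{j+m}\sum_ff_jf_m=n\Big\langle u,\sum_ff\cdot(\Phi*f)\Big\rangle .$$
Let $k_i$ be the reproducing kernel of $K_i$. The last function equals $\int\Phi(w)k_i(z,\bar zw)\,dw$. The bound (A.2), applied to $K$ and $K_0$, shows that
$$|k_i(z,\bar zw)|\le2\min(D,2/|z^2-w|).$$
For each $w$ the right side has $L^2$-norm at most $C\sqrt D$ as a function of $z$. Altogether, uniformly in $u$,
$$\big|\mathbb E\langle u,Hs_i\rangle-n^{-1/2}\langle u,b_i\rangle\big|\le C\sqrt{D/n}+C\,\frac Dn\sqrt{\tau/n}=o(\eta). \tag{5.6}$$

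*Step 3.* Since $[|u|^2,g_i]\le D$ and $b=b_0+b_1$, the first assertion follows from (5.5) and (5.6). By (5.6), $\|\mathbb EHs_i\|\le C\eta$. Summing (5.5) over orthonormal bases and using (5.2), we obtain
$$\mathbb E\|Hs_1\|^2+\mathbb E\|P_1Hs_0\|^2\le C\eta^2+\frac Cn\,[g,g_1]\le C\eta^2 .\qquad\square$$

*Proof of Proposition 4.4.* We may assume $K_0\ne\{0\}$. Put $\Delta=d$. The proof of the first assertion of (a) uses only $g_0\le8\Delta$, $d\le\Delta$ and $\Delta\ell^{60}=O(n)$. The second assertion of (a) therefore follows from the same argument with $K$ in place of $K_0$ and $\Delta=D$. All constants below are also independent of the index $r$.

*Step 1: truncation.* Put
$$R=\lceil\Delta\ell^3\rceil,\qquad R_1=3\ell R,\qquad\varepsilon=R_1/n,\qquad\delta=\ell^{-12}.$$
Then
$$\varepsilon\le6\Delta\ell^4/n,\qquad2\varepsilon\le\delta^4,\qquad2rR+1\le R_1\quad\text{for }r\le\ell+2. \tag{5.7}$$
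Let $\Pi$ be the projection onto the span of $e_0,\dots,e_R$, and let $\widetilde P=\Pi P_0\Pi$. By Lemma A.1 (a), applied to $K_0$,
$$\|P_0-\widetilde P\|\le C2^{-\ell^3/16}. \tag{5.8}$$
Let $M$ be the symmetric operator representing $\mathcal E$ on $K+\operatorname{ran}\Pi$. Then $H=PMP$ and $s=\sqrt n\,PMe_0$. This space has dimension at most $n$, and $\Phi\le n$. So (5.1) gives $\mathbb E\|M\|_F^2\le2n^2$, and
$$\mathbb P(\|M\|>n^2)\to0 . \tag{5.9}$$

Next we bound the innovations with index in $\mathcal I=\{1-R,\dots,n\}$. On an extension of the probability space, take independent uniform variables $\upsilon_a$ on $[0,1]$, independent of the innovations. Let
$$\Omega_a=\{|Z_a|>n^{1/3}\}\cup\{\upsilon_a\le n^{-4/3}\}.$$
For $a\in\mathcal I$, replace $Z_a$ on $\Omega_a$ by the constant $\mathbb E(Z_a\mid\Omega_a)$. Its modulus is at most $(\mathbb EZ_0^4/\mathbb P(\Omega_a))^{1/4}\le Cn^{1/3}$. The probability that any variable is changed is $O(n^{-1/3})$. Independence and centering are preserved, and the second and fourth moments do not increase.

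We work with the modified variables from now on and put $w_a=Z_a/\sqrt n$. All $w_a$ are centered with $\mathbb Ew_a^2\le1/n$. For $a\in\mathcal I$,
$$|w_a|\le\delta,\qquad\mathbb E|w_a|^p\le\delta^{p-2}/n\quad(p\ge2),\qquad\mathbb Ew_a^4\le C/n^2 . \tag{5.10}$$

*Step 2: patterns and the proof of* (a). For $\mathbf a=(a_1,a_1',\dots,a_r,a_r')$ with $a_i\ne a_i'$, put $w_{\mathbf a}=\prod_iw_{a_i}w_{a_i'}$. The *pattern* of $\mathbf a$ is the partition of its $2r$ positions according to equality of the entries. There are at most $(2r)^{2r}$ patterns.

We regard a pattern as a directed multigraph $\Gamma$ without loops. Its vertices are the blocks, and its $i$-th edge leads from the block of $a_i$ to that of $a_i'$. The sequences with pattern $\Gamma$ are the injective labelings of its vertices by integers. Let $v$ be the number of vertices, $\kappa$ the number of connected components (ignoring directions), and $\rho=v-\kappa$. Every component has at least two vertices, so
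$$\kappa\le\min(\rho,r),\qquad v\le2\rho . \tag{5.11}$$

Choose an even $r\in[\ell,\ell+2]$. We have
$$\operatorname{tr}(\Pi M\Pi)^r=\sum_{\mathbf a}w_{\mathbf a}\operatorname{tr}(\Pi A_{a_1a_1'}\Pi\cdots\Pi A_{a_ra_r'}\Pi).$$
Each trace on the right has modulus at most $R+1\le n$. By (4.2), it vanishes unless all entries lie in $\mathcal I$ and all $|a_i-a_i'|\le R$. A pattern therefore has at most $(2n)^\kappa R_1^\rho$ contributing labelings.

If some vertex has degree one, then $\mathbb Ew_{\mathbf a}=0$. Otherwise (5.10) gives
$$\mathbb E|w_{\mathbf a}|\le n^{-v}\delta^{2r-2v}. \tag{5.12}$$
By (5.7) and (5.11), each pattern contributes at most $n(2\varepsilon)^\rho\delta^{2r-2v}\le n\delta^{2r}$ to the expected trace. Hence
$$\big(\mathbb E\|\Pi M\Pi\|^r\big)^{1/r}\le C\ell^2\delta^2\to0 .$$
Together with (5.8) and (5.9), this proves (a).

*Step 3: reduction of* (b). Work on the event where $\|P_0MP_0\|\le e^{-5}$ and $\|M\|\le n^2$, whose probability tends to one. There
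$$W=\sqrt n\sum_{r\ge3}(-1)^rPM(P_0M)^{r-1}e_0 .$$
The $r$-th term has norm at most $n^{9/2}e^{-5(r-2)}$. So the terms with $r>\ell$ contribute $O(n^{-1/2})$. In the others we replace $P_0$ by $\widetilde P$, at a total cost of at most $C\sqrt n\,\ell^2n^{2\ell}2^{-\ell^3/16}=o(1)$.

Thus, up to a vector of norm $o_P(1)$, $W$ is the sum of $(-1)^rT_\Gamma$ over all patterns with $3\le r\le\ell$. Here
$$T_\Gamma=\sqrt n\sum_{\mathbf a\text{ with pattern }\Gamma}w_{\mathbf a}Py(\mathbf a),\qquad y(\mathbf a)=A_{a_1a_1'}\widetilde PA_{a_2a_2'}\cdots\widetilde PA_{a_ra_r'}e_0 .$$
By (4.2), $y(\mathbf a)=0$ unless $|a_i-a_i'|\le R$ for $i\ge2$ and all entries, except possibly $a_1$, lie in $\mathcal I$. We consider only these labelings.

Let $\Gamma'$ be $\Gamma$ with its first edge deleted and all vertices retained. Labels in one component of $\Gamma'$ differ by at most $rR$.

The *charge* of a set of vertices is the number of its primed positions minus the number of its unprimed positions. Call $\Gamma$ *balanced* if every vertex has charge zero. If the first edge is a bridge, the component of $\Gamma'$ containing the position of $a_1$ has charge $-1$. In that case $\Gamma$ is unbalanced.

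*Step 4: a Bessel inequality.* Let $\mathcal V$ be a set of vertices with charge $q\ne0$. Let $\mathbf a^t$ be obtained by adding $t$ to all labels in $\mathcal V$. We claim that for unit $u$,
$$\sum_{t\in\mathbb Z}\langle u,y(\mathbf a^t)\rangle^2\le(C\ell^4)^{2r}. \tag{5.13}$$

Each of $\chi$, $\Pi$ and $P_0$ has the form
$$f\mapsto\int m(z,\omega)f(z\omega)\,\nu(d\omega),$$
where $|m|\le1$ and $\nu$ is a positive measure on the circle of mass at most $C\ell$. For $\chi$ and $\Pi$ this is the $L^1$-bound for the Dirichlet kernel. For $P_0$ it follows from (A.2).

The expression for $y(\mathbf a^t)$ contains at most $4r$ of these operators. Insert their representations and fix all rotation variables $\omega$. The integrand is then $\omega_*^tz^{qt}m_*(z)$, where $|\omega_*|=1$, $|m_*|\le1$, and neither $\omega_*$ nor $m_*$ depends on $t$. Bessel's inequality for $u\overline{m_*}$ gives
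$$\sum_t|\langle u,\omega_*^tz^{qt}m_*\rangle|^2\le1 .$$
Minkowski's integral inequality now proves (5.13).

It follows that for every unbalanced pattern,
$$\sum_{\mathbf a}\langle u,y(\mathbf a)\rangle^2\le(C\ell^4)^{2r}(2n)^\kappa R_1^{\rho-1}. \tag{5.14}$$
To see this, suppose first that the first edge is not a bridge. Then $\Gamma$ and $\Gamma'$ have the same components. Take for $\mathcal V$ one vertex of nonzero charge. The other vertices have at most $(2n)^\kappa R_1^{\rho-1}$ labelings.

If the first edge is a bridge, take the component $\mathcal V$ of charge $-1$ described in Step 3. Up to translation it has at most $R_1^{|\mathcal V|-1}$ labelings. The remaining $\kappa$ components of $\Gamma'$ have at most $(2n)^\kappa R_1^{v-|\mathcal V|-\kappa}$ labelings. In both cases (5.13) gives (5.14).

*Step 5: unbalanced patterns.* We show that for unit $u\in K$,
$$\big(\mathbb E\langle u,T_\Gamma\rangle^2\big)^{1/2}\le\sqrt\varepsilon\,\delta^{2r-4}(C\ell^5)^r . \tag{5.15}$$

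If $\rho=1$, there are two vertices, each of degree $r$. By (5.10), $(\mathbb Ew_{\mathbf a}^2)^{1/2}\le C\delta^{2r-4}n^{-2}$. There are at most $2nR_1$ labelings, so (5.14) gives
$$\sum_{\mathbf a}|\langle u,y(\mathbf a)\rangle|\le2n\sqrt{R_1}\,(C\ell^4)^r .$$
Minkowski's inequality yields (5.15).

Now let $\rho\ge2$. A vertex of degree $p$ and label $t$ contributes the factor $w_t^p$. Write this factor as its mean plus its centered part. This splits $\langle u,T_\Gamma\rangle$ into $2^v$ sums.

Consider one of these sums, in which the mean is chosen at $v_*$ vertices. It vanishes unless all these vertices have degree at least two, and then none of them is isolated in $\Gamma'$. By (5.10), the random factor of each term has second moment at most
$$\prod_{\text{centered}}\frac{\delta^{2p-2}}n\ \prod_{\text{mean}}\frac{\delta^{2p-4}}{n^2}=n^{-v-v_*}\delta^{4r-2v-2v_*}.$$

Two terms are orthogonal unless their centered vertices carry the same set of labels. A given term has at most $v!\,(2nR_1)^{v_*/2}$ such partners. Indeed, there are at most $v!$ assignments of these labels to the centered vertices. A mean vertex whose component in $\Gamma'$ contains a centered vertex then has at most $R_1$ possible labels. A component consisting of $j\ge2$ mean vertices has at most $2nR_1^{j-1}\le(2nR_1)^{j/2}$ labelings.

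Apply $2|xx'|\le x^2+x'^2$ to the coefficients and use (5.14). The second moment of the sum, including its prefactor $\sqrt n$, is at most
$$v!\,(C\ell^4)^{2r}\,2^\kappa\,\varepsilon^{\rho-1}\,\delta^{4r-2v}\big(\sqrt{2\varepsilon}/\delta^2\big)^{v_*}.$$
The last factor is at most one by (5.7). By (5.7) and (5.11),
$$\varepsilon^{\rho-1}\delta^{4r-2v}\le\varepsilon\,\delta^{4\rho-8+4r-2v}\le\varepsilon\,\delta^{4r-8}.$$
Since $v\le2r$ and $v!\le(2\ell)^{2r}$, (5.15) follows.

Let $W'$ be the contribution of all unbalanced patterns. Summing (5.15) and using (5.7), we get, uniformly in $u$,
$$\big(\mathbb E\langle u,W'\rangle^2\big)^{1/2}\le\sqrt\varepsilon\,\delta^{-4}\sum_{r\ge3}(C\ell^7\delta^2)^r\le C\sqrt\varepsilon\,\ell^{-3}\le\frac C\ell\sqrt{\frac dn}. \tag{5.16}$$

*Step 6: balanced patterns.* Let $P^\flat$ be the projection onto the span of $e_1,\dots,e_{d_0}$. Put $\beta(m)=\|(\widetilde P-P^\flat)e_m\|$. Since $\widetilde P-P^\flat=\Pi(P_0-P^\flat)\Pi$, this vanishes unless $1\le m\le R$. Lemma A.1 (b) for $K_0$ and Proposition 4.1 give
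$$\sum_m\beta(m)\le C\ell\|b_0\|\le C\ell\sqrt\tau .$$

Let $m_i=\sum_{j\ge i}(a_j'-a_j)$. By (4.2), the vector
$$A_{a_ia_i'}P^\flat\cdots P^\flat A_{a_ra_r'}e_0$$
is either $0$ or $e_{m_i}$. For a balanced pattern $m_1=0$. So replacing every $\widetilde P$ in $y(\mathbf a)$ by $P^\flat$ produces $0$ or $e_0$, and $P$ annihilates both. Making the replacements one at a time from the right, we obtain
$$\|Py(\mathbf a)\|\le\sum_{i=2}^r\beta(m_i).$$

Each $m_i$ is an integer linear form in the labels. If the form is zero, it contributes nothing. Otherwise we first sum over a label on which it depends, which gives at most $\sum_m\beta(m)$. The first edge is not a bridge, so the other labels can be chosen in at most $(2n)^\kappa R_1^{\rho-1}$ ways.

All degrees are even, so (5.12) applies. With (5.7) and (5.11),
$$\mathbb E\|T_\Gamma\|\le Cr\ell\sqrt{\tau/n}\;2^\kappa\varepsilon^{\rho-1}\delta^{2r-2v}\le C\ell^2\sqrt{\tau/n}\;2^r\delta^{2r-4}.$$
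The contribution $W''$ of all balanced patterns therefore satisfies
$$\mathbb E\|W''\|\le C\ell^2\sqrt{\tau/n}\;\delta^{-4}\sum_{r\ge3}(C\ell^2\delta^2)^r\le C\ell^8\delta^2\sqrt{\tau/n}=o(\eta). \tag{5.17}$$

*Step 7.* We have $\|W-W'-W''\|=o_P(1)$. The first assertion of (b) follows from (5.16) and (5.17). For the second, square (5.16) and sum over an orthonormal basis of $K_1$. By Proposition 4.1,
$$\mathbb E\|P_1W'\|^2\le\frac{Cdd_1}{n\ell^2}\le\frac{C\tau}{n\ell^2}.$$
Together with (5.17), this gives $\|P_1W\|=o_P(\eta)$. □

*Proof of Proposition 4.5.* For unit $u\in K$ write
$$\langle u,Gu\rangle=\sum_{a,a'}m_{aa'}Z_aZ_{a'},\qquad m_{aa'}=\langle u,A_{aa'}u\rangle/n .$$
The coefficients are symmetric, with $\sum m_{aa}=1$ and $0\le m_{aa}\le1/n$. The diagonal part therefore tends to $1$ in $L^2$. Hence $\mathcal E(u,u)\to0$ in probability.

Two applications of Burkholder's inequality give
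$$\mathbb E\,\mathcal E(u,u)^4\le C\Big(\sum_{a\ne a'}m_{aa'}^2\Big)^2\le C\big(\mathbb E\,\mathcal E(u,u)^2\big)^2 .$$
By the Paley–Zygmund inequality, $\mathcal E(u,u)\to0$ in $L^2$ as well. Thus $\sum_{a,a'}m_{aa'}^2\to0$, which by (5.1) means
$$[|u|^2,|u|^2]=o(n). \tag{5.18}$$
This extends to unit vectors $u=u_1+iu_2$ with $u_1,u_2\in K$. Indeed, $|u|^2\le2|u_1|^2+2|u_2|^2$, and the form is positive semidefinite with a nonnegative kernel.

Choose $z_0$ with $g(z_0)=D$, and take $u=k(\cdot,z_0)/\sqrt D$, where $k$ is the kernel (A.1). Then $\|u\|=1$ and $|u(z_0)|=\sqrt D$. By Lemma A.1 (a), the derivative of $u$ on the circle is bounded by $\sum j|u_j|\le CD^{3/2}$. So $|u|^2\ge D/4$ on an arc of length $c/D$.

Since $\Phi\ge cn$ within distance $1/n$ of the point $1$, we get $[|u|^2,|u|^2]\ge c\min(D,n)$. By (5.18), $D=o(n)$. □

## Appendix

The function $\Psi(z)=z^d\varphi(1/z)/\varphi(z)$ is a finite Blaschke product with real Taylor coefficients $\psi_l$. On the circle, $z\Psi'/\Psi=g$.

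We use the following standard fact about the Hardy space $H^2$; see [5, Chapter 5]. The space $H^2\ominus\Psi H^2$ consists of the functions $p/\varphi$ with $\deg p<d$, and its reproducing kernel is $(1-\Psi(z)\overline{\Psi(w)})/(1-z\bar w)$.

Thus the complexification of $K$ is $zH^2\ominus z\Psi H^2$. Summing over an orthonormal basis of $K$, we have on the circle
$$k(z,w)=\sum_ff(z)\overline{f(w)}=z\bar w\,\frac{1-\Psi(z)\overline{\Psi(w)}}{1-z\bar w},\qquad k(z,z)=g(z). \tag{A.1}$$
This formula and the Cauchy–Schwarz inequality give
$$|k(z,w)|\le\min\big(D,\,2/|z-w|\big),\qquad|z|=|w|=1. \tag{A.2}$$
These facts and the next lemma hold for every stable model, so they also apply to $K_0$.

**Lemma A.1.** (a) *Every $f$ in the complexification of $K$ satisfies*
$$\sum_j2^{j/D}|f_j|^2\le e^5\|f\|^2 .$$

(b) *Let $P^\flat$ be the projection onto the span of $e_1,\dots,e_d$. If $n\ge\max(d,2)$, then*
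$$\sum_{m=1}^n\|(P-P^\flat)e_m\|\le C\|b\|\log n .$$

*Proof.* (a) Let $t=1+1/(2D)$ and $|z|=1$. By (1.2), $|1-\lambda_jz|\ge1/D$, and hence $|1-\lambda_jtz|\ge\frac12|1-\lambda_jz|$. Therefore
$$|\Psi(tz)|^2=\prod_j\Big(1+\frac{(1-|\lambda_j|^2)(t^2-1)}{|1-\lambda_jtz|^2}\Big)\le\exp\big(4D(t^2-1)\big)\le e^5 .$$
The rational function $f^*(z)=\Psi(z)f(1/z)$ is analytic on the closed unit disc, and $\|f^*\|=\|f\|$. Since $\Psi(z)\Psi(1/z)=1$, we have $f(z)=\Psi(z)f^*(1/z)$. The poles of $f$ have modulus greater than $t$, so
$$\sum_jt^{2j}|f_j|^2=\int|f(tz)|^2\le e^5\int|f^*(\bar z/t)|^2\le e^5\|f\|^2 .$$
It remains to note that $t^{2D}\ge(1+1/D)^D\ge2$.

(b) From $z\Psi'=g\Psi$ and (1.2),
$$\sum_{l\ge0}(l-d)^2\psi_l^2=\int(g-d)^2=2\|b\|^2 .$$
The functions $z^l\Psi$, $l\ge1$, form an orthonormal basis of $z\Psi H^2$. Hence, for $m\ge1$,
$$\|(I-P)e_m\|^2=\sum_{l<m}\psi_l^2,\qquad\|Pe_m\|^2=\sum_{l\ge m}\psi_l^2 .$$
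By Chebyshev's inequality, $\|(P-P^\flat)e_m\|$ is at most $\sqrt2\,\|b\|/(d-m+1)$ for $m\le d$, and at most $\sqrt2\,\|b\|/(m-d)$ for $m>d$. Summation over $m$ finishes the proof. □
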